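# Entropy-Selected Prototypes Collapse at Fixed Bandwidth: A Sharp Precision Threshold for Fixed-Size Novelty Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Large-scale Supervised Novelty Detection (SND), like other Fixed-Size kernel machines, builds Gaussian Nyström features on $m$ of its $n$ data points, chosen to maximize the quadratic Rényi entropy. We analyze this choice for fixed bandwidths and $(\log n)^{d+1}\ll m\ll n$. The data are i.i.d., with a density bounded above and below on a regular compact set in $\mathbb{R}^d$ with algebraic boundary. If kernel eigenvalues up to $\tau m$ are discarded, then the approximation is consistent if and only if $\log(1/\tau)/\log(n/m)\to\infty$. That condition suffices for every $m$-point subset of the sample, so entropy maximization has the worst possible threshold. Uniform sampling needs only $\tau\to0$. For $m=\lceil\sqrt n\rceil$ and a polynomially small cutoff, two-class SND stays a constant away from its optimal objective, even on linearly separable classes. On a box only a bounded number of features survive, and there are noise-free problems on which every resulting classifier is close to chance.**

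***Index Terms*—Novelty detection, Nyström approximation, Rényi entropy, One-Class SVM, lower bounds.**

## I. Introduction

Kernel methods are often scaled to large datasets by replacing the feature map with a Nyström approximation built on a few prototypes [2]. The Fixed-Size approach [3], [4], drawing on [5], selects the prototypes by maximizing an estimate of their quadratic Rényi entropy. Jumutc and Suykens [1] use it with $\sqrt n$ prototypes in their Pegasos-based SND algorithm. Their convergence theorem concerns the optimization that follows the construction of the features, and leaves several questions open. Where do the prototypes go as the sample grows? Do the features recover the kernel? Can enough iterations then recover the SND solution?

We answer these questions for fixed bandwidths and regular compact supports. The prototypes concentrate on a set of volume zero. Information about the rest of the support survives only in very small eigenvalues of their kernel matrix, which a numerical implementation must discard or regularize. For supports with algebraic boundary we determine exactly how small the cutoff has to be. The lower bound holds for each admissible distribution, each pair of bandwidths and each local maximum of the entropy.

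Section II states the problem and reviews earlier work. Section III describes the local maxima, and Section IV proves the threshold. Section V derives the consequences for SND, Section VI gives two remedies, and Section VII concludes.

## II. Problem statement and related work

### A. Problem statement

Put $k_h(x,y)=e^{-|x-y|^2/(2h^2)}$. We scale the inputs so that the learning kernel is $k=k_1$. Its reproducing kernel Hilbert space is $\mathcal H$, and $k_x=k(\cdot,x)$.

The sample $S$ consists of $n$ independent points from a distribution $P$ with compact support $\mathcal X\subset\mathbb R^d$. We use three conditions.

- **(A1)** For some $b>0$, $P(B(x,s))\ge bs^d$ for all $x\in\mathcal X$ and $0<s\le1$.
- **(A2)** $P$ has a bounded density.
- **(A3)** Some nonzero polynomial $Q$ vanishes on $\partial\mathcal X$.

All three hold for any density bounded above and below on a finite union of full-dimensional ellipsoids and convex polytopes. Throughout, $n\to\infty$ with

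$$N:=n/m\to\infty,\qquad m/(\log n)^{d+1}\to\infty. \tag{1}$$

Let $Z\subset S$ have $m$ points. Up to an additive constant, the quadratic Rényi entropy of its Gaussian Parzen estimate with window $h/\sqrt2$ is

$$-\log\Big(\frac1{m^2}\sum_{z,z'\in Z}k_h(z,z')\Big). \tag{2}$$

The value of $h$ is not specified in [1], and we allow any fixed $h>0$. We call $Z$ *stable* if no exchange of one point of $Z$ with one point of $S\setminus Z$ increases (2). Global maximizers are stable, as is the output of the usual exchange algorithm when it is run to convergence.

Let $(\lambda_i,u_i)$ be the orthonormal eigenpairs of $K=(k(z,z'))_{z,z'\in Z}$. The Nyström features

$$\hat\Phi_i=\lambda_i^{-1/2}\sum_{z\in Z}u_i(z)k_z$$

are orthonormal in $\mathcal H$. Given a cutoff $\tau\in[0,1)$, we keep those with $\lambda_i>\tau m=\tau\operatorname{tr}K$. Let $\mathcal H_\tau$ be their span and $\Pi$ the orthogonal projection onto it. The trace error is

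$$\mathcal E(Z,\tau)=\int\Big(k(x,x)-\sum_{\lambda_i>\tau m}\hat\Phi_i(x)^2\Big)dP(x)=\int\|k_x-\Pi k_x\|^2\,dP(x).$$

The cutoff is our model of finite precision, since errors of size $\tau$ in the entries of $K$ can move an eigenvalue by $\tau m$. Exact arithmetic is the case $\tau=0$.

### B. Difference with earlier results

Known lower bounds for Nyström methods, such as [7], [8], construct a hard matrix for a given rank. Upper bounds are available for random and determinantal selection [9], and Gaussian kernels admit very fast approximation from well-spread points [10]. Our distributions are therefore easy instances, and the failure is caused by the selection rule. We know of no earlier lower bound or consistency criterion for Nyström approximation under (2).

The continuous version of (2) is a minimum-energy problem [11], [12]. Analyticity is known to force thin supports in such problems. This idea goes back at least to Smith [13], and it appears for smooth covariances on an interval in [14]. What we need in addition is control of every point of every discrete local optimum, together with functions in $\mathcal H$ that these points fail to detect.

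The ill-conditioning caused by clustered nodes [15] and by analytic extrapolation [16] is also well known. Our upper bound uses the reduction to a ray of Brudnyi and Ganzburg [17].

## III. Stable subsets

### A. Notation

Fix $R\ge1$ such that $\mathcal X$ lies in the closed ball $B_R$ about the origin. Positive constants $c,C$ depend only on $P,Q,h$ and may change between occurrences. "With high probability" means with probability tending to one, and $n$ is always taken sufficiently large.

We use the standard description of $\mathcal H$ [18]. If $F=\sum_\alpha a_\alpha x^\alpha$ is entire with real coefficients, then

$$\big\|Fe^{-|x|^2/2}\big\|^2=\sum_\alpha\alpha!\,a_\alpha^2=\pi^{-d}\int_{\mathbb C^d}|F(\xi)|^2e^{-|\xi|^2}d\xi, \tag{3}$$

and $\mathcal H$ consists of the functions for which this is finite.

*Lemma 1:* Let $f\in\mathcal H$, and let $\tau>0$ in (i) and (ii).

(i) Every $g\in\mathcal H_\tau$ has the form $\sum_zc_zk_z$ with $\sum_z|c_z|\le\tau^{-1/2}\|g\|$.

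(ii) We have $\|\Pi f\|\le\tau^{-1/2}\max_Z|f|$, and

$$\|f\|\sqrt{\mathcal E(Z,\tau)}\ \ge\ \|f\|_{L^2(P)}-\tau^{-1/2}\max_Z|f|. \tag{4}$$

(iii) If $\Pi f=0$, then $\sum_zf(z)^2\le\tau m\|f\|^2$.

*Proof:* In (i) the coefficient vector lies in the span of the retained eigenvectors, so $\|g\|^2\ge\tau m\sum c_z^2\ge\tau(\sum|c_z|)^2$. Pairing $f$ with the unit vectors of $\mathcal H_\tau$ gives the first part of (ii). Inequality (4) then follows from $f(x)=(\Pi f)(x)+\langle f,k_x-\Pi k_x\rangle$. For (iii), use $\sum_zf(z)^2=\sum_i\lambda_i\langle f,\hat\Phi_i\rangle^2$. ■

### B. Illustrative example

Take uniform data on $[0,1]$ and $h>1$. For each prototype $z$, the function $\sum_{z'\ne z}k_h(\cdot,z')$ is strictly concave on $[0,1]$. If there were unselected points on both sides of $z$, exchanging $z$ for one of them would increase the entropy.

A stable subset therefore consists of the leftmost and the rightmost observations. It lies within $O(m/n)$ of the endpoints, with high probability. The fixed function $x^j(1-x)^je^{-x^2/2}$ is $O(N^{-j})$ on it, so (4) keeps the error away from zero whenever $\tau\gg N^{-2j}$.

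For general supports and bandwidths, prototypes may also lie in the interior. We next show that they are then nearly critical points of their own Parzen sum.

### C. The exchange inequality

Set $\delta=2(4/(bN))^{1/d}$.

*Lemma 2:* Under (A1), with high probability every ball $B(x,\delta)$ with $x\in\mathcal X$ contains more than $m$ sample points.

*Proof:* A maximal $\delta/2$-separated subset of $\mathcal X$ has $O(n)$ points. The ball of radius $\delta/2$ around each of them has mass at least $4m/n$. By the Chernoff bound, it contains at most $m$ sample points with probability at most $e^{-m}$. Every $B(x,\delta)$ contains one of these balls, and $ne^{-m}\to0$. ■

All our lower bounds are deterministic on this event. On it, whatever $Z$ is, each point of $\mathcal X$ has an unselected sample point within distance $\delta$.

For a probability measure $\nu$ on $\mathcal X$, write $U_\nu=\int k_h(\cdot,z)\,d\nu(z)$. Let $\nu_Z$ be the uniform measure on $Z$, and let $U=U_{\nu_Z}$.

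*Lemma 3:* On the event of Lemma 2, every point $z$ of a stable subset satisfies the following.

(a) $U(z)\le\min_{\mathcal X}U+\varepsilon_n$, where $\varepsilon_n=1/m+\delta/h$.

(b) Either $\operatorname{dist}(z,\partial\mathcal X)\le2\delta$ or $|\nabla U(z)|\le9\delta/h^2$.

(c) If $\operatorname{diam}\mathcal X<h\sqrt d$, then $\operatorname{dist}(z,\partial\mathcal X)\le C\sqrt\delta$.

*Proof:* Exchanging $z$ for $x\in S\setminus Z$ changes the double sum in (2) by $2[mU(x)-k_h(x,z)-mU(z)+1]$. Stability therefore gives

$$U(x)-U(z)\ \ge\ -\frac{1-k_h(x,z)}m\ \ge\ -\frac1m\min\Big\{1,\frac{|x-z|^2}{2h^2}\Big\}. \tag{5}$$

We also have $|\nabla U|\le1/h$ and $\|\nabla^2U\|\le1/h^2$. For (a), take $x$ within $\delta$ of a minimizer of $U$ on $\mathcal X$.

For (b), suppose that $\operatorname{dist}(z,\partial\mathcal X)>2\delta$ and $\nabla U(z)\ne0$. Take $x$ within $\delta$ of the point $z-2\delta\nabla U(z)/|\nabla U(z)|$, which lies in $\mathcal X$. Then $|x-z|\le3\delta$, and Taylor's formula gives

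$$U(x)-U(z)\le-\delta|\nabla U(z)|+9\delta^2/(2h^2).$$

Comparison with (5) proves (b).

For (c), observe that $\Delta_xk_h(x,y)=h^{-4}(|x-y|^2-dh^2)k_h(x,y)\le-c$ on $\mathcal X\times\mathcal X$. Put $s=\operatorname{dist}(z,\partial\mathcal X)$. The mean of $U$ on the sphere of radius $s$ about $z$ is at most $U(z)-cs^2/(2d)$. Taking $x$ within $\delta$ of a minimizer on that sphere, we obtain from (5)

$$\frac{cs^2}{2d}\le\frac\delta h+\frac{(s+\delta)^2}{2h^2m}.$$

Since $m\to\infty$, this yields $s^2\le C\delta$. ■

## IV. The precision threshold

### A. Lower bound

By Lemma 3(b), the function $Q\,\partial_1U$ is small on all prototypes. Its high powers are smaller still, but they need not belong to $\mathcal H$. We resolve this by removing the Gaussian factor before taking powers.

*Theorem 1:* Assume (A1)–(A3) and (1), and fix $r\ge2$. With high probability, every stable $Z$ and every $\tau\ge N^{-r}$ satisfy

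$$\mathcal E(Z,\tau)\ge e^{-Cr^2}.$$

If $d=1$ or $\operatorname{diam}\mathcal X<h\sqrt d$, the bound improves to $r^{-Cr}$. The constant $C$ does not depend on $r$.

*Proof:* For a probability measure $\nu$ on $\mathcal X$, define

$$F_\nu(x)=Q(x)e^{|x|^2/(2h^2)}\partial_1U_\nu(x)=Q(x)\int\frac{z_1-x_1}{h^2}\,e^{(x\cdot z-|z|^2/2)/h^2}d\nu(z). \tag{6}$$

The right side is entire and satisfies $|F_\nu(\xi)|\le Ce^{C|\xi|}$ on $\mathbb C^d$, uniformly in $\nu$.

The function $U_\nu$ is positive and vanishes at infinity, so $F_\nu\not\equiv0$. Its real zero set thus has volume zero, and (A2) gives $\int|F_\nu|\,dP>0$. This integral is weakly continuous in $\nu$. The probability measures on $\mathcal X$ form a weakly compact set, so

$$\int|F_\nu|\,dP\ge c\quad\text{for all }\nu. \tag{7}$$

Take $F=F_{\nu_Z}$. Lemma 3(b) gives $\max_Z|F|\le C\delta\le C\sqrt\delta$. Put

$$j=\lceil dr\rceil+1,\qquad f=F^je^{-|x|^2/2}.$$

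By (7) and Jensen's inequality, $\|f\|_{L^2(P)}\ge c^j$. By (3) and $2Cj|\xi|\le2C^2j^2+|\xi|^2/2$, we have $\|f\|\le e^{Cj^2}$. Finally,

$$\tau^{-1/2}\max_Z|f|\le C^jN^{r/2-j/(2d)}\to0.$$

Inequality (4) now proves the first bound.

For the improvement, it suffices to replace $F$ by a real polynomial of bounded degree and bounded coefficients which satisfies (7) and is $O(\sqrt\delta)$ on $Z$. Indeed, (3) then gives $\|f\|\le j^{Cj}$, and the other two estimates are unchanged. If $\operatorname{diam}\mathcal X<h\sqrt d$, Lemma 3(c) shows that $Q$ itself is such a polynomial.

Let $d=1$. By (7) there is $x_0\in\mathcal X$ with $|F(x_0)|\ge c$. Jensen's formula then bounds the number of zeros of $F$ in $|\xi|\le2R$ by a constant. Write $F=qG$, where $q$ is the monic real polynomial with these zeros, counted with multiplicity.

On $|\xi|=3R$ we have $|q|\ge1$, so $|G|\le C$ inside that circle. Also $|G(x_0)|\ge c$. Harnack's inequality for $\log(C/|G|)$ on $|\xi|<2R$ gives $|G|\ge c$ on $\mathcal X$. Hence $|q|$ and $|F|$ are comparable on $\mathcal X$, and $q$ is the required polynomial. ■

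### B. Upper bound for arbitrary subsets

We first recall the relative Vapnik–Chervonenkis inequality.

*Lemma 4 (see [19, Theorem 5.1]):* Let $\mathcal A$ be a class of sets with growth function $\mathcal G$, and let $P_n$ be the empirical measure of $S$. With probability at least $1-1/n$, every $A\in\mathcal A$ satisfies

$$P_n(A)-P(A)\le2\sqrt{P_n(A)\,\frac{\log\mathcal G(2n)+\log(4n)}n}.$$

The next theorem allows the subset to be chosen by an adversary who has seen the sample.

*Theorem 2:* Assume (A2) and (1), and fix $r\ge2$. With high probability, every $m$-point subset $Z\subset S$ and every $0\le\tau\le N^{-r}$ satisfy

$$\mathcal E(Z,\tau)\le\sup_{x\in\mathcal X}\|k_x-\Pi k_x\|^2\le C^rr^{-r/2}.$$

*Proof:* The norm $\|k_x-\Pi k_x\|$ is the supremum of $|f(x)|$ over all $f$ with $\|f\|\le1$ and $\Pi f=0$. Fix such an $f$ and write $f=Fe^{-|x|^2/2}$. By Lemma 1(iii), at least $m/2$ prototypes satisfy

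$$|F(z)|\le t:=\sqrt2\,e^{R^2/2}N^{-r/2}.$$

By (3) and Cauchy–Schwarz, $|F(\xi)|\le e^{|\xi|^2/2}$. Cauchy's estimate on a circle of radius $\sqrt j$ gives, for each unit vector $v$ and each $j\ge1$,

$$\sup_{B_R}|\partial_v^jF|\le j!\,j^{-j/2}e^{R^2+j}\le C^j\sqrt{j!}. \tag{8}$$

We first show that $F$ is small on a set of volume at least $c/N$. Let $p$ be its Taylor polynomial of degree less than $\ell=\lceil\log N\rceil$. By (8), $|F-p|\le C^\ell/\sqrt{\ell!}\le t$ on $B_R$. The compact set $A=\{x\in B_R:|p(x)|\le2t\}$ therefore has $P_n(A)\ge m/(2n)$, and $|F|\le3t$ on it.

Sets of this form are cut out of $B_R$ by two halfspaces in a space of at most $\ell^d$ monomials. Their growth function satisfies $\log\mathcal G(2n)=O(\ell^d\log n)=o(m)$. Lemma 4 gives $P(A)\ge1/(4N)$, simultaneously for all choices of $Z$, $\tau$ and $f$. By (A2), $A$ has volume at least $c/N$.

Now fix $x\in\mathcal X$. Polar coordinates about $x$ show that some ray from $x$ meets $A$ in a set of length at least $c/N$. Put $j=\lceil r/2\rceil$, and choose $j$ points of that set at mutual distances at least $c/(jN)$. Lagrange interpolation at these points, with (8) for the remainder, gives

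$$|f(x)|\le|F(x)|\le3tj\,(CjN)^{j-1}+C^j/\sqrt{j!}.$$

The first term tends to zero because $j-1<r/2$. Squaring and using $j!\ge(j/e)^j$ completes the proof. ■

*Corollary 1:* Assume (A1)–(A3) and (1). Let $Z_n$ be any stable subsets, and let $\tau_n$ be deterministic cutoffs. Then

$$\mathcal E(Z_n,\tau_n)\to0\text{ in probability}\quad\Longleftrightarrow\quad\frac{\log(1/\tau_n)}{\log(n/m)}\to\infty.$$

*Proof:* If the ratio diverges, apply Theorem 2 with arbitrarily large $r$. Otherwise it is bounded along a subsequence, on which Theorem 1 applies. ■

When $d=1$ or $\operatorname{diam}\mathcal X<h\sqrt d$, the two theorems also match in rate. At $\tau=N^{-r}$ with $r$ large, both a stable subset and the worst subset of the sample have error $\exp(-\Theta(r\log r))$.

*Remark 1:* Corollary 1 also holds if one replaces $K$ by $K+\tau mI$ instead of truncating. Put $T_Z=m^{-1}\sum_zk_z\otimes k_z$. The error is then $\int\langle k_x,\tau(T_Z+\tau)^{-1}k_x\rangle\,dP$. Comparing eigenvalues places it between $\mathcal E(Z,\tau)/2$ and $\mathcal E(Z,\sqrt\tau)+\sqrt\tau$.

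## V. Large-scale SND

### A. The limit of the prototypes

Maximizing (2) means minimizing a kernel quadratic form over weights in $\{0,1/m\}$ that sum to one. Allowing weights in $[0,1/m]$ gives the dual of the One-Class SVM [6] with outlier fraction $m/n$. SND is designed to improve on a One-Class SVM trained on the pooled classes, yet that same machine determines where its prototypes go.

To make this precise, let $\nu^*$ minimize $I(\nu)=\int U_\nu\,d\nu$ over probability measures on $\mathcal X$. This is the dual of the hard-margin One-Class SVM on $\mathcal X$.

The energy $I(\nu)$ equals $\|U_\nu\|_h^2$, where $\|\cdot\|_h$ is the norm associated with $k_h$. The map $\nu\mapsto U_\nu$ is injective, since the Fourier transform of a Gaussian has no zeros. Hence $\nu^*$ is unique. By convexity, it is characterized by the condition $U_\nu\ge I(\nu)$ on $\mathcal X$. Write $U^*=U_{\nu^*}$, $I^*=I(\nu^*)$ and

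$$\Lambda=\{x\in\mathcal X:U^*(x)=I^*\}.$$

The set $\Lambda$ carries $\nu^*$. It has volume zero, because $U^*$ is analytic and not constant.

*Theorem 3:* Assume (A1) and (1). With high probability, every stable $Z$ satisfies

$$\|U-U^*\|_h^2\le\varepsilon_n,\qquad 0\le U^*(z)-I^*\le3\sqrt{\varepsilon_n}\quad(z\in Z). \tag{9}$$

Consequently $\nu_Z\to\nu^*$ weakly and $\max_Z\operatorname{dist}(z,\Lambda)\to0$, in probability.

*Proof:* Lemma 3(a) gives $\int U\,d\nu_Z\le\int U\,d\nu^*+\varepsilon_n$. Also $\int U\,d\nu^*=\int U^*d\nu_Z\ge I^*$. Therefore

$$\|U-U^*\|_h^2=\int U\,d\nu_Z-2\int U\,d\nu^*+I^*\le\varepsilon_n.$$

In particular, $\sup|U-U^*|\le\sqrt{\varepsilon_n}$. Combining this with Lemma 3(a) and $\min_{\mathcal X}U^*=I^*$ proves (9). The two limits follow by compactness and injectivity. ■

### B. Analysis of the learned model

For the rest of this section we take $m=\lceil\sqrt n\rceil$, as in the experiments of [1], and $\tau\ge n^{-r}$ for a fixed $r$. Then $\varepsilon_n=O(n^{-1/(2d)})$.

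Consider two classes with labels $y_1=y=-y_2$, and let $w_i=(f_i,\rho_i)\in\mathcal H\times\mathbb R$. For $\lambda>0$ and $\gamma>1$, the population version of the large-scale objective [1, Eq. (30)] is

$$\mathcal J(w_1,w_2)=\frac\lambda2\big(\gamma\|w_1\|^2+\gamma\|w_2\|^2+2\langle w_1,w_2\rangle\big)+\sum_{i=1}^2\mathbb E\big(1-y_i(f_i(x)+\rho_i)\big)_+.$$

Whatever its number of iterations, the Fixed-Size algorithm returns $f_1,f_2\in\mathcal H_\tau$.

*Theorem 4:* Assume (A1)–(A3), $m=\lceil\sqrt n\rceil$ and $\tau\ge n^{-r}$. Let $y=\operatorname{sign}q(x)$ for a nonzero polynomial $q$, for instance an affine one. For each $\lambda>0$ and $\gamma>1$ there is $\kappa>0$, independent of $n$, such that with high probability every stable $Z$ satisfies

$$\inf_{f_1,f_2\in\mathcal H_\tau,\ \rho_1,\rho_2\in\mathbb R}\mathcal J\ \ge\ \min\mathcal J+\kappa.$$

*Proof:* Put $\mu=\lambda(\gamma-1)$ and $G(w)=\frac\mu2\|w\|^2+\mathbb E(1-y(f(x)+\rho))_+$. Then

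$$\mathcal J=G(w_1)+G(-w_2)+\tfrac\lambda2\|w_1+w_2\|^2.$$

If $w^*=(f^*,\rho^*)$ minimizes $G$, then $(w^*,-w^*)$ minimizes $\mathcal J$. By strong convexity, the gap is at least $\frac\mu2\|f^*-\Pi f^*\|^2$.

The optimality condition reads $\mu w^*=\mathbb E[\alpha y(k_x,1)]$. Here $0\le\alpha\le1$, and $\alpha=1$ wherever the margin is below one. Thus $\alpha$ cannot vanish almost surely, since that would give $w^*=0$ and hence $\alpha=1$.

Let $F^*=F_{\nu^*}$ be given by (6). By (9), $|\partial_1U-\partial_1U^*|\le\sqrt{\varepsilon_n}/h$. Lemma 3(b) then gives $\max_Z|F^*|\le n^{-c}$. For a sufficiently large fixed $j$, the function

$$g=q\,(F^*)^{2j}e^{-|x|^2/2}\in\mathcal H$$

has $\|\Pi g\|\to0$ by Lemma 1(ii). It does not depend on the sample, and $yg=|g|>0$ almost surely. Hence $\langle f^*,g\rangle=\mu^{-1}\mathbb E[\alpha|g|]>0$, and

$$\|f^*-\Pi f^*\|\,\|g\|\ge\langle f^*,g\rangle-\|f^*\|\,\|\Pi g\|$$

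is bounded away from zero. ■

On a box the loss is much more severe.

*Theorem 5:* Assume (A1) and (A2), with $\mathcal X$ a product of intervals. Let $m=\lceil\sqrt n\rceil$, $\tau\ge n^{-r}$ and $\epsilon>0$. There are $D$ and $\omega$, independent of $n$, such that with high probability every stable $Z$ has two properties.

(i) $\dim\mathcal H_\tau\le D$.

(ii) For the labels $y=\operatorname{sign}\sin(\omega x_1)$, every rule $\operatorname{argmax}_i(f_i+\rho_i)$ with $f_1,f_2\in\mathcal H_\tau$, ties going to a fixed class, has error at least $1/2-\epsilon$.

Rejecting some points as outliers cannot lower this error.

*Proof:* Let $\nu_i^*,U_i^*,I_i^*,\Lambda_i$ correspond to the $i$-th interval. The product of the $\nu_i^*$ has potential $\prod_iU_i^*(x_i)\ge\prod_iI_i^*$, so it satisfies the optimality condition and equals $\nu^*$. Thus $\Lambda=\prod_i\Lambda_i$, and on $\mathcal X$,

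$$U^*(x)-I^*\ge c\sum_i\big(U_i^*(x_i)-I_i^*\big).$$

Each summand is a nonzero analytic function of one variable. On its interval it has finitely many zeros, each of finite order. Hence $\Lambda$ is finite, and (9) gives $\max_Z\operatorname{dist}(z,\Lambda)\le n^{-c}$.

Let $V$ be the span of the derivatives $\partial_a^\alpha k_a$ with $a\in\Lambda$ and $|\alpha|<j$. Taylor's formula in $\mathcal H$ gives $\operatorname{dist}(k_z,V)=O(n^{-cj})$. By Lemma 1(i), for a sufficiently large fixed $j$,

$$\sup_{f\in\mathcal H_\tau,\ \|f\|\le1}\operatorname{dist}(f,V)=O(n^{r/2-cj})\to0. \tag{10}$$

The projection onto $V$ is therefore injective on $\mathcal H_\tau$, which proves (i).

For $(f,\rho)\ne0$ in $\mathcal H\times\mathbb R$, the analytic function $f+\rho$ is not identically zero, because $f$ vanishes at infinity. Its zero set is thus null. It follows that $(f,\rho)\mapsto\operatorname{sign}(f+\rho)$ is continuous into $L^1(P)$ away from the origin, and the image of the unit sphere of $V\times\mathbb R$ is compact.

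As $\omega\to\infty$, the functions $\operatorname{sign}\sin(\omega x_1)$ tend weak-$*$ to zero in $L^\infty(P)$. We can therefore fix $\omega$ such that $|\mathbb E[y\operatorname{sign}(f+\rho)]|\le\epsilon$ on that sphere. The bound $2\epsilon$ holds on a neighborhood of it. By (10), this neighborhood eventually contains the unit sphere of $\mathcal H_\tau\times\mathbb R$.

Apply this to the normalization of $(f_1-f_2,\rho_1-\rho_2)$. If that pair is zero, the rule is constant and is covered by $(0,\pm1)$. In either case the error is at least $(1-2\epsilon)/2$. ■

### C. Supports without algebraic boundary

Without (A3) we can still exclude every polynomial rate.

*Theorem 6:* Assume (A1), (A2), $m=\lceil\sqrt n\rceil$ and $\tau\ge n^{-r}$. With high probability, every stable $Z$ satisfies $\mathcal E(Z,\tau)\ge n^{-C_r/\log\log n}$, where $C_r$ depends on $P,h,r$.

*Proof:* Constants in this proof may depend on $r$. By (9) we can fix $j$ such that $F=(U^*-I^*)^j$ has $\max_Z|F|=o(n^{-r/2})$. This function is entire and nonzero, with $|F(\xi)|\le Ce^{C|\xi|^2}$.

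Cauchy's estimate at radius $\sqrt i$ bounds its homogeneous part of degree $i\ge1$ by $C^ii^{-i/2}|\xi|^i$. Let $p$ be its Taylor polynomial of degree $\ell$, and put $f=pe^{-|x|^2/2}$. The moment of $|\xi|^{2i}$ under the Gaussian measure in (3) is at most $(i+d)^i$. Hence

$$\|f\|\le C^\ell,\qquad\sup_{\mathcal X}|F-p|\le C^\ell\ell^{-\ell/2}.$$

For $\ell=\lceil(r+2)\log n/\log\log n\rceil$, the second bound is $n^{-r/2-1+o(1)}$. Thus $\tau^{-1/2}\max_Z|f|\to0$, while $\|f\|_{L^2(P)}\ge c$. Inequality (4) gives $\mathcal E\ge C^{-\ell}$. ■

## VI. Remedies and explanations

### A. Uniform sampling

We include a standard estimate for comparison.

*Proposition 1:* If $Z$ is a uniformly random $m$-point subset of $S$, then for every integer $\ell\ge1$,

$$\mathbb E\,\mathcal E(Z,\tau)\le\ell^d(\tau+m^{-1/2})+R^{2\ell}/\ell!.$$

*Proof:* Let $T=\int k_x\otimes k_x\,dP$. The error is the trace of $(I-\Pi)T(I-\Pi)$. Each eigenvalue of this operator is at most $\tau+\|T-T_Z\|$, and also at most the corresponding eigenvalue of $T$. The points of $Z$ are i.i.d., so $\mathbb E\|T-T_Z\|_{\rm HS}^2\le1/m$.

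Projecting $k_x$ onto the functions $x^\alpha e^{-|x|^2/2}$ with $|\alpha|<\ell$ leaves a squared residual of $e^{-|x|^2}\sum_{i\ge\ell}|x|^{2i}/i!\le R^{2\ell}/\ell!$. This bounds the sum of the eigenvalues of $T$ beyond the first $\ell^d$. ■

Uniform sampling is thus consistent whenever $\tau\to0$. For $m=\lceil\sqrt n\rceil$ and $\tau=n^{-r}$, its rate is polynomial.

It also handles the labels of Theorem 5. Since $\mathcal H$ is dense in $L^1(P)$, it contains functions $g$ with arbitrarily small hinge risk. Their projections satisfy $\|g-\Pi g\|_{L^2(P)}\le\|g\|\sqrt{\mathcal E}$, which tends to zero in probability.

### B. A shrinking entropy bandwidth

*Proposition 2:* Assume (A1) and (1), and keep the learning kernel fixed. If $h=h_n\to0$ and $\tau m\to0$, then $\mathcal E(Z,\tau)\to0$ in probability for stable $Z$.

*Proof:* Fix $s>0$, and suppose that $B(x,s)$ contains no prototype for some $x\in\mathcal X$. With high probability there is a sample point in $B(x,s/2)$. Stability against that point gives $\sum_{z'\ne z}k_h(z,z')\le me^{-s^2/(8h^2)}$ for all $z\in Z$.

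Cover $\mathcal X$ by a fixed number $M$ of sets of diameter $s/4$. One of them contains at least $m/M$ prototypes. For $z$ in that set, the same sum is at least $(m/M-1)e^{-s^2/(32h^2)}$, a contradiction for large $n$.

Every $x\in\mathcal X$ therefore has a prototype $z$ within distance $s$. Lemma 1(iii) and $\|k_x-k_z\|\le s$ give $\|k_x-\Pi k_x\|\le s+\sqrt{\tau m}$. ■

*Remark 2:* Without (A2), even exact arithmetic can fail. Let $d\ge2$ and $0<2a<h\sqrt d$. Take one class uniform on the sphere $|x|=a$, and a second uniform on the ball $|x|\le a/2$.

The potential of the uniform measure on the sphere is constant there and strictly superharmonic inside. Hence $\Lambda$ is the sphere, and by Theorem 3 the second class receives no prototype, with high probability. The function $(a^2-|x|^2)e^{-|x|^2/2}$ is then orthogonal to all the features, so $\mathcal E(Z,0)$ is bounded away from zero.

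## VII. Conclusion and future work

At fixed bandwidths, and under (A1)–(A3) and (1), entropy selection has the same precision threshold for consistency as the worst subset of the sample. With $\sqrt n$ prototypes and a polynomially small cutoff, this leaves a gap in the SND objective that no improvement of the optimizer can remove. Sampling uniformly restores consistency. So does shrinking the entropy bandwidth, provided that $\tau m\to0$.

Our bounds are asymptotic, and the error floor may be numerically small on a given dataset. For general supports we do not know whether $r^2$ in Theorem 1 can be replaced by $r\log r$. Unbounded supports and learning bandwidths that shrink with $n$ also remain open.
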